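# A Short Proof of the Cost Guarantee for Differentially Private Source-Target Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In private Source-Target Clustering (STC), centers are chosen from a public target dataset, while the points of a private source dataset serve as centers at no charge. The main theorem of Schnapp & Sabato (2025) bounds the change in clustering cost when the source is replaced by the output of their Noisy Average Set algorithm. We prove this theorem, with the same constants, in a few lines and without case analysis. Instead of comparing the two clusterings point by point, we observe that both costs lie between zero and the claimed bound. The argument also gives the pure and concentrated privacy versions of the theorem, and an example shows that the coefficient of its data-dependent term is optimal.

## 1 Introduction

*Differential Privacy* (DP) (Dwork et al., 2006) limits the influence of any one record on the output distribution of an algorithm. Schnapp & Sabato (2025) imposed this requirement on *Source-Target Clustering* (STC), a variant of $k$-medoids in which a source dataset $\mathcal S$ supplies free centers for clustering a target dataset $\mathcal T$. Only the source is private.

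Their algorithm, Noisy Average Set (NAS), publishes a substitute $\mathcal S'$ for the source. It contains, for each target point, a noisy average of its $t$ nearest source points. Their main result (Theorem 5.5 there) says that with high probability, this substitution changes the cost of every choice of $k$ centers by at most $\Delta^t(\mathcal S)+\Lambda$. Here $\Delta^t(\mathcal S)$ is the mean distance from a target point to its $t$ nearest source points, and $\Lambda$ bounds the length of the noise.

**Summary of contributions.** Our main contribution is a shorter proof of this result (Theorem 5.3). It rests on one remark: *each of the two costs is itself at most $\Delta^t(\mathcal S)+\Lambda$*. This removes both lemmas of the original proof, which have two and four cases, respectively. The only tools are the triangle inequality, the Gaussian tail bound and a union bound. The proof depends on no other result in this paper.

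After fixing notation (Section 3), we show that the coefficient of $\Delta^t(\mathcal S)$ cannot be lowered by a finer analysis (Section 4). We then prove the main theorem and its two variants, along with short proofs of privacy (Section 5).

## 2 Related work

The STC objective is due to de Mathelin et al. (2022), who derived it from a risk bound for active domain adaptation. Clustering in which the clustered points themselves are private has a large literature (see, e.g., Gupta et al., 2010; Ghazi et al., 2020; Cohen et al., 2026). The private STC setting, the algorithm NAS and its three cost guarantees below are due to Schnapp & Sabato (2025). We know of no proof of these guarantees other than theirs.

Their proof has three stages. Their Lemma 5.6 compares the distance from a target point to its nearest source point with the distance to its noisy average, splitting on which is larger. Their Lemma 5.7 adds the selected centers, splitting on where the nearest center lies in each of the two clusterings. The pointwise differences are then summed. The noise estimate and the two distance inequalities that we use already occur within their proof of Lemma 5.6, and they too discard nonnegative terms in individual cases. What is new here is to use nonnegativity once, on the total costs, which makes the rest of the argument unnecessary.

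The mean distance to the $t$ nearest neighbors is a version of the *distance to a measure* of Chazal et al. (2011), and Guibas et al. (2011) used averages of nearest neighbors to approximate that distance. We need no results from these works. For privacy, we treat all the averages as a single vector query. This is a standard device, and Bun & Steinke (2016) point out that for Gaussian noise, advanced composition gives a weaker bound.

## 3 Setting and notation

Let $\mathcal X\subseteq\mathbb R^d$ have diameter at most $1$ in the Euclidean norm $\|\cdot\|$. For a finite nonempty $A\subseteq\mathbb R^d$, write $\Delta(x,A):=\min_{a\in A}\|x-a\|$. The source is $\mathcal S\in\mathcal X^m$ and the target is $\mathcal T\in\mathcal X^n$. Repeated points count separately, and logarithms are natural. For a selection of centers $T_k\in\mathcal T^k$, let

$$\mathbf{Cost}(\mathcal T,\mathcal S,T_k):=\frac1n\sum_{x\in\mathcal T}\Delta(x,\mathcal S\cup T_k).$$

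The error of a substitute $\mathcal S'$ for the source is

$$\mathbf{Diff}(\mathcal S,\mathcal S'):=\max_{T_k\in\mathcal T^k}\big|\mathbf{Cost}(\mathcal T,\mathcal S,T_k)-\mathbf{Cost}(\mathcal T,\mathcal S',T_k)\big|.$$

Fix an integer $1\le t\le m$. Let $s_x^1,\dots,s_x^t$ be the $t$ points of $\mathcal S$ nearest to $x$, with ties broken lexicographically. Put

$$c_x:=\frac1t\sum_{i=1}^t s_x^i,\qquad \Delta^t(x,\mathcal S):=\frac1t\sum_{i=1}^t\|x-s_x^i\|,\qquad \Delta^t(\mathcal S):=\frac1n\sum_{x\in\mathcal T}\Delta^t(x,\mathcal S).$$

Two sources, each with at least $t$ points, are *neighbors* if they differ by the insertion of one point.

**Definition 3.1** (Dwork et al., 2006; Bun & Steinke, 2016). *An algorithm is $(\varepsilon,\delta)$-DP if its output distributions $P,Q$ on any two neighbors satisfy $P(Y)\le e^\varepsilon Q(Y)+\delta$ for all events $Y$. It is $\varepsilon$-DP if this holds with $\delta=0$. It is $\rho$-zero-concentrated DP ($\rho$-zCDP) if, for all such $P,Q$ and all $\alpha>1$, their Rényi divergence of order $\alpha$ is at most $\rho\alpha$.*

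## 4 A lower bound

Bounding the difference of two costs by the larger of them may seem wasteful. The following example shows that for perturbed averages, one cost can vanish while the other is close to $\Delta^t(\mathcal S)$.

**Observation 4.1.** *Let $\mathcal X=[0,1]$, $1\le k<n$ and $t\ge2$. There are datasets $\mathcal S,\mathcal T$ with $\Delta^t(\mathcal S)\ge(1-k/n)(1-1/t)$ such that every set $\mathcal S'=\{c_x+z_x\mid x\in\mathcal T\}$ with $\max_x|z_x|\le r$ satisfies*

$$\mathbf{Diff}(\mathcal S,\mathcal S')\ge\Delta^t(\mathcal S)-1/t-r.$$

*Proof.* Let $\mathcal T$ consist of $n-k$ zeros and $k$ ones, and let $\mathcal S$ consist of one zero and $t-1$ ones. Then $c_x=1-1/t$ for all $x$, and $\Delta^t(\mathcal S)=(1-k/n)(1-1/t)+k/(nt)$. Take $T_k$ to be the $k$ ones. The cost with $\mathcal S$ is zero. All points of $\mathcal S'\cup T_k$ are at distance at least $1-1/t-r$ from $0$, so the cost with $\mathcal S'$ is at least $(1-k/n)(1-1/t-r)\ge\Delta^t(\mathcal S)-1/t-r$. $\square$

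Let $t\to\infty$ with $n$, $k$ and the privacy and confidence parameters fixed. The noise terms in Section 5 then tend to zero, while $\Delta^t(\mathcal S)\to1-k/n>0$. Hence the coefficient $1$ of $\Delta^t(\mathcal S)$ is optimal in all three cost guarantees below.

## 5 Algorithms

We analyze NAS with three noise distributions, giving approximate DP (Section 5.1), pure DP (Section 5.2) and zCDP (Section 5.3).

---

**Algorithm 1** Noisy Average Set (Schnapp & Sabato, 2025)

**input** Source $\mathcal S$, target $\mathcal T$, integer $t$, noise distribution $\nu$ on $\mathbb R$.

1. For each $x\in\mathcal T$, compute $c_x$ and draw $Z_x\in\mathbb R^d$, with all coordinates drawn independently from $\nu$.
2. **return** $\mathcal S':=\{c_x+Z_x\mid x\in\mathcal T\}$.

---

### 5.1 Approximate Differential Privacy

Take $\nu=\mathcal N(0,\sigma^2)$ with

$$\sigma=\sigma_{\mathrm{NAS}}:=\frac1{t\varepsilon}\sqrt{18n\log(1/\delta)\log(1.25(n+1)/\delta)}.$$

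We first treat privacy, using the following known facts. They concern one pair of output distributions at a time, so they apply to our notion of neighbors.

**Lemma 5.1** (Bun & Steinke, 2016, Lemma 2.5 and Proposition 1.3). *If a vector query changes by at most $\lambda$ in Euclidean norm between neighbors, then releasing it with added $\mathcal N(0,\sigma^2I)$ noise is $\lambda^2/(2\sigma^2)$-zCDP. A $\rho$-zCDP algorithm is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.*

**Theorem 5.2.** *Let $\delta\in(0,1)$ and $0<\varepsilon\le20\log(1/\delta)$. With $\nu=\mathcal N(0,\sigma_{\mathrm{NAS}}^2)$, Alg. 1 is $(\varepsilon,\delta)$-DP.*

*Proof.* Inserting a source point replaces at most one of the $t$ nearest neighbors of $x$, and so moves $c_x$ by at most $1/t$. The query $(c_x)_{x\in\mathcal T}\in\mathbb R^{nd}$ thus moves by at most $\sqrt n/t$. Write $L=\log(1/\delta)$ and $L'=\log(1.25(n+1)/\delta)>0.9$. By Lemma 5.1, Alg. 1 is $\rho$-zCDP for $\rho=\varepsilon^2/(36LL')$. The claim follows because

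$$\rho+2\sqrt{\rho L}\le\varepsilon\Big(\frac{20}{36L'}+\frac1{3\sqrt{L'}}\Big)<\varepsilon.\qquad\square$$

This covers all $\varepsilon\le1$ and $\delta\le0.95$, for every $n$. Schnapp & Sabato (2025, Theorem 5.3) state privacy for $\varepsilon\le1/\sqrt n$ with no explicit restriction on $\delta$. Some restriction near $\delta=1$ is necessary, as we show in Appendix A.

We now turn to the main theorem, which holds for all parameter values.

**Theorem 5.3** (Main theorem; Schnapp & Sabato, 2025, Theorem 5.5). *Let $\varepsilon>0$ and $\delta,\gamma\in(0,1)$, and put*

$$\Lambda:=\frac6{t\varepsilon}\sqrt{dn\log\Big(\frac1\delta\Big)\log\Big(\frac{1.25(n+1)}\delta\Big)\log\Big(\frac{2dn}\gamma\Big)}.$$

*With probability at least $1-\gamma$, the output of Alg. 1 with $\nu=\mathcal N(0,\sigma_{\mathrm{NAS}}^2)$ satisfies*

$$\mathbf{Diff}(\mathcal S,\mathcal S')\le\Delta^t(\mathcal S)+\Lambda.$$

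*Proof.* Since $\Lambda=\sigma\sqrt{2d\log(2dn/\gamma)}$, each of the $dn$ noise coordinates exceeds $\Lambda/\sqrt d$ in absolute value with probability at most $2e^{-\Lambda^2/(2d\sigma^2)}=\gamma/(dn)$. So with probability at least $1-\gamma$, all the $Z_x$ have norm at most $\Lambda$. On this event, every $x\in\mathcal T$ satisfies

$$\Delta(x,\mathcal S)\le\Delta^t(x,\mathcal S),\qquad \Delta(x,\mathcal S')\le\Big\|\frac1t\sum_{i=1}^t(x-s_x^i)-Z_x\Big\|\le\Delta^t(x,\mathcal S)+\Lambda.$$

The first bound holds because a minimum is at most an average, and the second by $c_x+Z_x\in\mathcal S'$ and the triangle inequality. Adding the centers $T_k$ cannot increase either distance. Averaging over $x$, we find that for every $T_k$, both $\mathbf{Cost}(\mathcal T,\mathcal S,T_k)$ and $\mathbf{Cost}(\mathcal T,\mathcal S',T_k)$ lie in $[0,\Delta^t(\mathcal S)+\Lambda]$. They therefore differ by at most $\Delta^t(\mathcal S)+\Lambda$. $\square$

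The proof never asks which center is nearest to $x$. It thereby also avoids a small, repairable gap in the second case of the original Lemma 5.7. That case takes the point of $\mathcal S'$ nearest to $x$ to be $c_x+Z_x$, although the noisy average of another target point may be nearer.

The proof also clarifies the scope of the guarantee.

**Observation 5.4.** *Every selection $T_k$ has $\mathbf{Cost}(\mathcal T,\mathcal S,T_k)\le\Delta^t(\mathcal S)$. Consequently, $\mathbf{Diff}(\mathcal S,\mathcal T)\le\Delta^t(\mathcal S)$.*

*Proof.* Average $\Delta(x,\mathcal S\cup T_k)\le\Delta^t(x,\mathcal S)$ over $x$, and note that $\mathbf{Cost}(\mathcal T,\mathcal T,T_k)=0$. $\square$

Thus the substitute $\mathcal S'=\mathcal T$, which ignores the source, also meets the bound of Theorem 5.3. This is a statement about the bound, and does not affect the empirical gains reported by Schnapp & Sabato (2025).

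### 5.2 Pure Differential Privacy

Only the first sentence of the proof of Theorem 5.3 uses the noise distribution. The remainder applies to any $\nu$ and $\Lambda$ such that

$$\Pr_{z\sim\nu}\big[|z|>\Lambda/\sqrt d\big]\le\gamma/(dn).\tag{1}$$

**Theorem 5.5** (Schnapp & Sabato, 2025, Theorem 5.10). *Let $\varepsilon>0$ and $\gamma\in(0,1)$, and let $\nu$ be the centered Laplace distribution of scale $b=n\sqrt d/(t\varepsilon)$. Then Alg. 1 is $\varepsilon$-DP, and with probability at least $1-\gamma$,*

$$\mathbf{Diff}(\mathcal S,\mathcal S')\le\Delta^t(\mathcal S)+\frac{nd}{t\varepsilon}\log\Big(\frac{nd}\gamma\Big).$$

*Proof.* Adding independent Laplace noise of scale $b$ to the coordinates of a query that changes by at most $\lambda$ in $L_1$ norm between neighbors is $(\lambda/b)$-DP (Dwork et al., 2006). Each $c_x$ moves by at most $1/t$ in Euclidean norm, so we may take $\lambda=n\sqrt d/t$. For the cost, $\Pr[|z|>u]=e^{-u/b}$ gives (1) with $\Lambda=b\sqrt d\log(nd/\gamma)$, which is the stated term. $\square$

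### 5.3 Concentrated Differential Privacy

**Theorem 5.6** (Schnapp & Sabato, 2025, Theorem 5.12). *Let $\rho>0$ and $\gamma\in(0,1)$, and let $\nu=\mathcal N(0,\sigma^2)$ with $\sigma=\frac1t\sqrt{n/(2\rho)}$. Then Alg. 1 is $\rho$-zCDP, and with probability at least $1-\gamma$,*

$$\mathbf{Diff}(\mathcal S,\mathcal S')\le\Delta^t(\mathcal S)+\frac1t\sqrt{\frac{nd}\rho\log\Big(\frac{2nd}\gamma\Big)}.$$

*Proof.* Privacy follows from Lemma 5.1 with $\lambda=\sqrt n/t$. The Gaussian tail bound gives (1) with $\Lambda=\sigma\sqrt{2d\log(2nd/\gamma)}$, which is the stated term. $\square$

## 6 Conclusions

The cost guarantees for NAS hold because the original and the sanitized costs are both nonnegative and both at most the claimed error. This gives a proof without cases that keeps the original constants. It also shows that a bound containing the full term $\Delta^t(\mathcal S)$ can be met without reading the source. A theoretical account of the benefit of using the source will therefore need a different data-dependent quantity.

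## A Deferred proofs

*Proof that privacy with $\sigma_{\mathrm{NAS}}$ needs a restriction on $\delta$.* Take $n=d=t=\varepsilon=1$ and $\mathcal T=\{0\}$. On the neighboring sources $\{0,1\}$ and $\{1\}$, the output point has distribution $\mathcal N(0,\sigma^2)$ and $\mathcal N(1,\sigma^2)$, respectively. Let $p=\Pr[\mathcal N(0,\sigma^2)>1/2]\le e^{-1/(8\sigma^2)}$. Applied to the event $(-\infty,1/2]$, $(1,\delta)$-DP requires $1-p\le ep+\delta$, and hence

$$1-\delta\le(1+e)\,e^{-1/(8\sigma^2)}.$$

As $\delta\to1$, we have $\sigma_{\mathrm{NAS}}^2=O(1-\delta)$, so the right-hand side is $o(1-\delta)$ and the inequality fails. $\square$
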